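\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\no}[1]{\overline{#1}}

\title{A short proof that probability raising reconstructs\\ tree models of cancer progression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CAPRESE algorithm of Olde Loohuis \emph{et al.} infers a progression tree from cross-sectional data. Their main theorem states that it returns the true tree as the sample size grows and its shrinkage-like coefficient $\lambda$ tends to $0$. In this paper we derive that theorem from one observation: outside the subtree of an event, its parent is the event whose presence makes it most likely and whose absence makes it least likely. The proof is self-contained and works for every $\lambda\in(0,1)$. The same argument gives a sharp condition for reconstruction under uniform noise. We show that the published noise condition is insufficient when there are false negatives, and that it becomes sufficient after a small change to the algorithm.
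\end{abstract}

\section*{Introduction}

Tumors develop by accumulating genetic alterations, some of which prepare the way for others. A tumor is usually examined only once, so the order of these events must be inferred from the way they occur together across patients.

Desper \emph{et al.} \cite{desper} modeled this order by an \emph{oncogenetic tree}, which they recovered as a maximum-weight branching. Szabo and Boucher \cite{szabo} extended the analysis to data with false positives and negatives. Tsourakakis \cite{tsourakakis} studied which families of error-free samples determine the tree. Olde Loohuis \emph{et al.} \cite{caprese} introduced CAPRESE, which selects the parent of each event by a score that mixes correlation with Suppes' \emph{probability raising} \cite{suppes}. Their main result is its asymptotic convergence to the true tree \cite[Theorem 3]{caprese}.

The only earlier proof of that result known to us is the original one. It draws on four preliminary propositions about probability raising and divides the possible parents into genuine, spurious and non prima facie causes. It then bounds the probability raising in each class, orders the genuine causes by correlation, and combines these comparisons by letting $\lambda\to0$.

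In this paper we replace these steps by a single comparison, which has two ingredients: $1)$ the score of an edge $x\to v$ increases with $\Pb(v\mid x)$ and decreases with $\Pb(v\mid\no x)$, and $2)$ outside the subtree of $v$, the true parent maximizes the first quantity and minimizes the second. The two parts of the score thus favor the same event, and there is no need to weigh one against the other. The only result we import is the strong law of large numbers.

The second ingredient follows from the standard Markov, or screening-off, property of causal networks \cite{pearl}. From \cite{caprese} we keep two observations: an ancestor has the largest possible probability raising score, and the true parent prevents the final filter from cutting its edge.

Finally, we apply the same comparison to noisy data, where it leads to a correction of \cite[Corollary 1]{caprese} (see Results).

\section*{Methods}

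\subsection*{Problem setting}

Let $G$ be a finite set of events and let $T=(G\cup\{\diamond\},E,\diamond)$ be a tree directed away from its root $\diamond$. The root may have several children, so forests on $G$ are included. An event does not count as its own ancestor or descendant, and $\no x$ denotes the absence of $x$.

\begin{definition}[Tree-induced distribution, \cite{desper,caprese}]
For each $v\in G$ toss an independent coin with success probability $\theta_v$. The root always occurs, and $v$ occurs exactly when its parent occurs and its coin succeeds.
\end{definition}

The standing assumptions of \cite{caprese} are that $0<\Pb(v)<1$ for all $v\in G$, and that distinct events are \emph{distinguishable}, that is, they do not coincide almost surely. We adopt them. They force $0<\theta_v<1$, so every outcome of the coins has positive probability. In particular, $\Pb(a,b)>0$ for all $a,b\in G$. The data are the first $s$ terms of a sequence of independent samples from this distribution.

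\subsection*{The CAPRESE approach}

\begin{definition}[Shrinkage-like estimator, \cite{caprese}]
For distinct $a,b\in G$ let $m_{a\to b}=(1-\lambda)\alpha_{a\to b}+\lambda\beta_{a\to b}$, where
\[
\alpha_{a\to b}=\frac{\Pb(b\mid a)-\Pb(b\mid\no a)}{\Pb(b\mid a)+\Pb(b\mid\no a)},
\qquad
\beta_{a\to b}=\frac{\Pb(a,b)-\Pb(a)\Pb(b)}{\Pb(a,b)+\Pb(a)\Pb(b)}.
\]
\end{definition}

CAPRESE uses observed frequencies in place of probabilities, and treats each $v\in G$ in two steps.
\begin{enumerate}
\item \emph{Selection.} Call $x\in G\setminus\{v\}$ a \emph{candidate} for $v$ if $m_{x\to v}>0$ and $m_{x\to v}>m_{v\to x}$. Attach $v$ to the candidate whose score $m_{x\to v}$ exceeds that of every other candidate, or to $\diamond$ if there is no such candidate.
\item \emph{Independent progressions filter.} Reattach $v$ to $\diamond$ if every $x\in G$ with $\Pb(x)>\Pb(v)$ satisfies
\begin{equation}\label{eq:filter}
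\frac{1}{1+\Pb(v)}>\frac{\Pb(x)}{\Pb(x)+\Pb(v)}\cdot\frac{\Pb(x,v)}{\Pb(x)\Pb(v)}.
\end{equation}
\end{enumerate}

In step 1 only candidates compete, as in the proofs of \cite{caprese}. The pseudocode there can also be read as requiring the selected candidate to outscore \emph{all} other events of $G\setminus\{v\}$. We call this the \emph{unrestricted variant}. Theorem \ref{th:main} covers both readings.

\section*{Results}

\subsection*{Reconstruction from noise-free data}

The score and the filter inequality depend on $x$ only through $\Pb(v\mid x)$ and $\Pb(v\mid\no x)$.

\begin{prop}[Score and filter]\label{prop:two}
Let $0<\lambda<1$, fix $\Pb(v)$, and write $A=\Pb(v\mid x)>0$ and $B=\Pb(v\mid\no x)$. Then $m_{x\to v}$ is strictly increasing in $A$ and strictly decreasing in $B$, and \eqref{eq:filter} is equivalent to
\begin{equation}\label{eq:threshold}
\Pb(v\mid\no x)>\frac{\Pb(v)}{1+\Pb(v)}.
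\end{equation}
\end{prop}

\begin{theorem}[Asymptotic convergence]\label{th:main}
Fix any $\lambda_0\in(0,1)$. Almost surely, for all sufficiently large $s$, CAPRESE returns $T$ for every $\lambda\in(0,\lambda_0]$. The same holds for the unrestricted variant if $\lambda_0$ is small enough, depending on the distribution.
\end{theorem}

This contains \cite[Theorem 3]{caprese}, whether the limits $s\to\infty$ and $\lambda\to0$ are taken jointly or in either order. The value $\lambda=0$ itself must be excluded, because all ancestors of an event in $G$ then tie, as noted in \cite{caprese}. All proofs are given in the Supplementary Materials.

\subsection*{Reconstruction from noisy data}

We now use the noise model of \cite{szabo,caprese}. Independently for each sample and each event of $G$, an absent event is recorded as present with probability $\epsilon_+$, and a present event is missed with probability $\epsilon_-$. Assume $c=1-\epsilon_+-\epsilon_->0$. Write $x^*$ for the event that $x$ is recorded as present, and put
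\[
q_x=\Pb(x^*)=\epsilon_++c\,\Pb(x),\qquad p_{\min}=\min_{x\in G}\Pb(x).
\]
Corollary 1 of \cite{caprese} asserts that CAPRESE still converges to $T$ under the following condition, which it takes from \cite{szabo}:
\begin{equation}\label{eq:published}
\epsilon_+<c\sqrt{p_{\min}}.
\end{equation}
That assertion is false as stated.

\begin{prop}[Counterexample]\label{prop:counter}
Let $T$ be the path $\diamond\to u\to v$, with $\theta_u=\theta_v=0.9$ and $\epsilon_+=\epsilon_-=0.1$. Then \eqref{eq:published} holds, but almost surely, for all large $s$, CAPRESE attaches $v$ to $\diamond$. This happens for every $\lambda$ and under either reading of step 1.
\end{prop}

The failure is confined to the filter. The comparison behind Theorem \ref{th:main} survives any noise with $c>0$, and it tells us when the filter cuts a true edge.

\begin{theorem}[Uniform noise]\label{th:noise}
Fix $\lambda\in(0,1)$. Suppose that every edge $u\to v$ of $T$ with $u\ne\diamond$ satisfies
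\begin{equation}\label{eq:sharp}
\epsilon_++\frac{c\,\epsilon_-\Pb(v)}{1-q_u}<\frac{q_v}{1+q_v}.
\end{equation}
Then almost surely CAPRESE returns $T$ for all large $s$. If instead some such edge satisfies the opposite strict inequality, then almost surely that edge is missed for all large $s$.
\end{theorem}

Condition \eqref{eq:published} becomes sufficient if the root is given the frequency $1-\epsilon_-$, which it would have if it were recorded with the same errors as the other events.

\begin{corollary}[Corrected filter]\label{cor:fix}
Fix $\lambda\in(0,1)$, let $\rho=1-\epsilon_-$, and replace the left side of \eqref{eq:filter} by $\rho/(\rho+\Pb(v))$. Under \eqref{eq:published}, the resulting algorithm almost surely returns $T$ for all large $s$. In particular, \eqref{eq:published} suffices for the unmodified algorithm when $\epsilon_-=0$.
\end{corollary}

Theorem \ref{th:noise} and Corollary \ref{cor:fix} concern step 1 as stated in Methods. We claim no convergence under noise for the unrestricted variant.

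\section*{Discussion}

In this work the convergence of CAPRESE has been reduced to the fact that the true parent is optimal for two conditional probabilities at once. The comparison of possible parents uses nothing about the estimator except its monotonicity in these two quantities. In particular, the value $\lambda=1/2$, which \cite{caprese} recommends for noisy data on the basis of simulations, has the same asymptotic guarantee as small $\lambda$.

Two questions are left open here. We have not determined which $\lambda$ needs the fewest samples. Also, the corrected filter requires the false negative rate, and we have not studied the effect of estimating that rate from the data.

\appendix
\section{Supplementary Materials}

\subsection{Proofs}

\paragraph{Proof of Proposition \ref{prop:two} (Score and filter).}
\begin{proof}
The monotonicity is read off from
\[
m_{x\to v}=(1-\lambda)\frac{A-B}{A+B}+\lambda\frac{A-\Pb(v)}{A+\Pb(v)}.
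\]
Inequality \eqref{eq:filter} says that $\Pb(x,v)<\Pb(v)(\Pb(x)+\Pb(v))/(1+\Pb(v))$. Subtracting both sides from $\Pb(v)$ and dividing by $1-\Pb(x)$ turns it into \eqref{eq:threshold}.
\end{proof}

\paragraph{Proof of Theorem \ref{th:main} (Asymptotic convergence).}
\begin{proof}
First run the algorithm on the exact probabilities, with $\lambda=\lambda_0$. If $a\in G$ is an ancestor of $b$, then $\Pb(b\mid\no a)=0<\Pb(a\mid\no b)$. Hence $\alpha_{a\to b}=1>\alpha_{b\to a}$ and $\beta_{a\to b}=\beta_{b\to a}>0$, and
\begin{equation}\label{eq:orient}
\Pb(a)>\Pb(b),\qquad m_{a\to b}>0,\qquad m_{a\to b}>m_{b\to a}.
\end{equation}
Fix $v\in G$ with parent $u$. By \eqref{eq:orient}, both steps ignore the descendants of $v$. For any other $x\in G\setminus\{v\}$, the coin of $v$ is independent of the pair $(u,x)$, so
\begin{equation}\label{eq:key}
\Pb(v\mid x)=\theta_v\,\Pb(u\mid x)\le\theta_v,
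\qquad
\Pb(v\mid\no x)=\theta_v\,\Pb(u\mid\no x)\ge0.
\end{equation}
\begin{itemize}
\item If $u=\diamond$, then $\Pb(v\mid\no x)=\Pb(v)$. Every such $x$ satisfies \eqref{eq:threshold}, and the filter attaches $v$ to $\diamond$.
\item If $u\ne\diamond$, both bounds in \eqref{eq:key} are attained exactly when $x$ and $u$ coincide almost surely, that is, when $x=u$. By monotonicity,
\begin{equation}\label{eq:win}
m_{u\to v}>m_{x\to v}\qquad(x\ne u).
\end{equation}
Since $u$ is a candidate by \eqref{eq:orient}, it is selected. The filter keeps it, because $\Pb(u)>\Pb(v)$ and $\Pb(v\mid\no u)=0$ strictly violates \eqref{eq:threshold}.
\end{itemize}
The unrestricted variant also needs \eqref{eq:win} for the descendants $x$ of $v$. This holds for small $\lambda_0$, since $\alpha_{u\to v}=1>\alpha_{x\to v}$.

The output $T$ has thus been forced by finitely many strict inequalities between continuous functions of the probabilities. By the strong law of large numbers, almost surely the observed frequencies satisfy all of them for all large $s$. Those involving $\lambda$, in \eqref{eq:orient} and \eqref{eq:win}, are affine in $\lambda$. They hold weakly at $\lambda=0$, where their left sides take the maximal value $1$ because no sample contains an event without its ancestors. They therefore hold strictly on all of $(0,\lambda_0]$.
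\end{proof}

\subsection{Further proofs: noisy data}

\paragraph{Proof of Proposition \ref{prop:counter} (Counterexample).}
\begin{proof}
Here $c=0.8$ and $p_{\min}=0.81$, so \eqref{eq:published} reads $0.1<0.72$. Also $q_u=0.82$ and $q_v=0.748$. The true states $\{u,v\}$, $\{u\}$ and $\emptyset$ have probabilities $0.81$, $0.09$ and $0.1$, so
\[
\Pb(v^*\mid\no{u^*})=\frac{0.81\cdot0.09+0.09\cdot0.01+0.1\cdot0.09}{0.18}=0.46>\frac{0.748}{1.748}=\frac{q_v}{1+q_v}.
\]
Almost surely, the observed frequencies therefore satisfy \eqref{eq:threshold} at $x=u$ for all large $s$, and the filter attaches $v$ to $\diamond$.
\end{proof}

\paragraph{Proof of Theorem \ref{th:noise} (Uniform noise).}
\begin{proof}
The deciding inequalities will again be strict, so by the strong law we may use the exact probabilities of the recorded events. All scores below refer to these events.

We first check \eqref{eq:orient}. If $a\in G$ is an ancestor of $b$, then $q_a>q_b$, and independence of the errors gives
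\begin{equation}\label{eq:cov}
\Pb(a^*,b^*)-q_aq_b=c^2\big(\Pb(a,b)-\Pb(a)\Pb(b)\big)=c^2\,\Pb(b)\big(1-\Pb(a)\big)>0.
\end{equation}
Hence $r=q_aq_b/\Pb(a^*,b^*)$ satisfies $q_b<q_a\le r<1$. Substitution in the definitions gives
\[
\alpha_{a\to b}=\frac{1-r}{1+r-2q_a}>\frac{1-r}{1+r-2q_b}=\alpha_{b\to a}>0,
\qquad
\beta_{a\to b}=\beta_{b\to a}=\frac{1-r}{1+r}>0,
\]
so \eqref{eq:orient} holds for the recorded events.

Fix $v$ with parent $u$. Both steps again ignore the descendants of $v$. For any other $x\in G\setminus\{v\}$, the identities in \eqref{eq:key} become
\begin{equation}\label{eq:keynoise}
\Pb(v^*\mid x^*)=\epsilon_++c\,\theta_v\Pb(u\mid x^*),
\qquad
\Pb(v^*\mid\no{x^*})=\epsilon_++c\,\theta_v\Pb(u\mid\no{x^*}).
\end{equation}
If $u=\diamond$, both quantities equal $q_v$, and the filter attaches $v$ to $\diamond$.

If $u\ne\diamond$, regard $x^*$ as a diagnostic test for $u$, with true and false positive rates
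\[
t=\epsilon_++c\,\Pb(x\mid u)\in(0,1-\epsilon_-],
\qquad
f=\epsilon_++c\,\Pb(x\mid\no u)\in[\epsilon_+,1).
\]
We have $(t,f)=(1-\epsilon_-,\epsilon_+)$ exactly when $x=u$. Thus the likelihood ratios $f/t$ and $(1-t)/(1-f)$ are both minimal at $x=u$, and for $x\ne u$ at least one is strictly larger. By Bayes' rule, $\Pb(u\mid x^*)$ is a strictly decreasing function of the first ratio, and $\Pb(u\mid\no{x^*})$ is a strictly increasing function of the second. So $u$ maximizes the first quantity in \eqref{eq:keynoise} and minimizes the second, and no other $x$ does both. By Proposition \ref{prop:two}, $u$ is selected.

Since $u$ minimizes the second quantity and $q_u>q_v$, the filter removes the edge $u\to v$ exactly when $\Pb(v^*\mid\no{u^*})>q_v/(1+q_v)$. Finally, $\Pb(u\mid\no{u^*})=\epsilon_-\Pb(u)/(1-q_u)$ and $\theta_v\Pb(u)=\Pb(v)$, so by \eqref{eq:keynoise} the left side of \eqref{eq:sharp} equals $\Pb(v^*\mid\no{u^*})$. This proves both claims.
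\end{proof}

\paragraph{Proof of Corollary \ref{cor:fix} (Corrected filter).}
\begin{proof}
The analysis of step 1 in the previous proof did not use \eqref{eq:sharp}, so only the filter needs checking. Let $v$ have parent $u$.

If $u=\diamond$, then by \eqref{eq:keynoise} every $x^*$ with $q_x>q_v$ is independent of $v^*$. The modified inequality then reads $\rho/(\rho+q_v)>q_x/(q_x+q_v)$. It holds because $\rho>q_x$, so $v$ is attached to $\diamond$.

If $u\ne\diamond$, the modified inequality is strictly violated at $x=u$ exactly when
\[
\big(\Pb(u^*,v^*)-q_uq_v\big)(\rho+q_v)>q_v^2(\rho-q_u).
\]
By \eqref{eq:cov} and $\rho-q_u=c(1-\Pb(u))$, this says $c\,\Pb(v)(\rho+q_v)-q_v^2>0$. Since $\rho=\epsilon_++c$ and $q_v=\epsilon_++c\,\Pb(v)$, the left side equals $c^2\Pb(v)-\epsilon_+^2$, which is positive by \eqref{eq:published}. The edge is therefore kept. All these inequalities are strict, so the strong law completes the proof.
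\end{proof}

\end{document}
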